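# The value of queues in bottleneck networks: a tight trade-off between queue elimination and capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network versions of Vickrey's bottleneck model usually take the system optimal state to be free of queues. This study determines how much that restriction can cost when there are many origins and destinations. Let $D$ be the maximum number of links on a route. First, we prove that if all capacities are multiplied by $4\ln(2D)$, any traffic state can be replaced by a queue-free state in which every commuter keeps the same route, leaves no earlier and arrives no later. Next, we show that the logarithm is necessary. On a single corridor with standard preferences, a no-toll equilibrium can cost less than every queue-free state of a corridor with $\Omega(\log D)$ times the capacity. Moreover, for every fixed capacity factor $\sigma>1$, the worst-case ratio of the best queue-free cost to the true optimum of the unexpanded network is $D^{1/(\sigma-1)+o(1)}$. For $\sigma=1$ the ratio is unbounded even when $D=3$.

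*Keywords: bottleneck model, departure time choice, dynamic system optimal assignment, queue elimination, capacity expansion*

## 1. Introduction

At a single bottleneck, queueing is pure waste: a time-varying toll removes it and leaves all arrival times unchanged (Vickrey, 1969; Arnott et al., 1990). Many network studies carry this conclusion over by seeking the dynamic system optimal (DSO) state among queue-free states, which turns the problem into linear programming (LP) (e.g., Akamatsu and Wada, 2017; Fu et al., 2022; Sakai et al., 2022b). Sakai et al. (2022a) observed that this step needs justification, and asked whether removing queues is always efficient. They proved that it is for homogeneous commuters on a single-destination tree, under a condition on the capacities. Queue-free optima also exist for a single origin-destination (OD) pair (Frascaria and Olver, 2022; see also Fleischer and Skutella, 2003).

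For many OD pairs, the closest results concern other objectives. Waiting at intermediate nodes shortens the makespan of a multi-commodity flow by a factor of at most two (Fleischer and Skutella, 2007), and this is tight (Groß and Skutella, 2015). For packets with release times and deadlines on a line, buffers can increase throughput by a logarithmic factor and no more (Adler et al., 2002); Adler et al. (2003) treat trees and meshes. With fixed departure rates, system optimal flows need not be implementable by tolls (Graf et al., 2025). None of these results bounds the schedule delay caused by removing queues from a general network.

In this paper, we determine that loss. Eliminating queues can be arbitrarily worse than leaving an unpriced equilibrium alone, and no fixed multiple of capacity repairs this. A multiple of order $\log D$ is necessary, and it is sufficient on every network, for every commuter individually. For each fixed multiple $\sigma>1$, the worst-case loss grows as a power of $D$ with exponent exactly $1/(\sigma-1)$. The logarithm is analogous to that of Adler et al. (2002). Here, however, the network is arbitrary, all demand is served, and the useful queues are first-in-first-out (FIFO) queues sustained by selfish commuters. Measuring inefficiency by extra capacity follows Roughgarden and Tardos (2002).

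Section 2 sets up the model, and Section 3 states the optimization problems. Section 4 presents the theorems and their consequences, followed by the proofs. Section 5 gives concluding remarks.

## 2. Model settings

The network is a finite directed graph. Link $e$ has a free-flow time $d_e\ge0$, followed by a FIFO point-queue bottleneck of capacity $\mu_e>0$. A route is a simple directed path. A *corridor* is a network consisting of one directed path, which commuters may enter and leave at any node.

Commuters form a continuum of finite mass, divided into finitely many groups. Group $k$ has an OD pair, a value of time $\alpha_k>0$ and a Lipschitz continuous schedule delay cost $c_k\ge0$. Each commuter also has a preferred arrival time $t^*$, distributed over a bounded interval as in Hendrickson and Kocur (1981). The pair $(k,t^*)$ is the commuter's *type*. A trip arriving at time $t$ costs
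$$
\alpha_k\,(\text{travel time}-\text{shortest free-flow time of the OD pair})+c_k(t-t^*).
$$
The subtracted term is a constant that no assignment can affect. Our upper bounds remain valid if it is restored, and it is zero in the examples of Theorems 4.1 and 4.2. We put $\kappa=\max_k\operatorname{Lip}(c_k)/\min_k\alpha_k$.

Fix numbers $\alpha>\beta>0$ and $\gamma>0$. Commuters are *standard* if all of them have the value of time $\alpha$ and the schedule delay cost $c(y)=\max\{-\beta y,\gamma y\}$. We write $\nu=\min\{\beta,\gamma\}$, so that $c(y)\ge\nu|y|$. Constants in statements about standard commuters may depend on $\alpha,\beta,\gamma$.

## 3. Dynamic system optimal assignment with and without queues

### 3.1. Trips indexed by arrival time

Following Sakai et al. (2022a), we describe a trip by its arrival time at the destination. A *trip* $x$ consists of a route $r(x)$, an arrival time $t$, and a queueing delay $w_e\ge0$ for each $e\in r(x)$. Its total delay is $w(x)=\sum_e w_e$. Define
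$$
s_e(x)=t-\sum_{f\text{ after }e}(d_f+w_f),\qquad \hat s_e(x)=t-\sum_{f\text{ after }e}d_f ,
$$
where the sums run over the later links of the route. The trip leaves link $e$ at time $s_e$. A trip on the same route that meets no queue and arrives at $t+u$ leaves $e$ at time $\hat s_e+u$. Note that
$$
\hat s_e(x)-w(x)\le s_e(x)\le \hat s_e(x). \tag{1}
$$

### 3.2. Physical conditions

A *state* assigns trips to commuters. Formally, it is a measure on pairs (type, trip) whose type marginal is the population and whose routes join the correct OD pairs. We denote its trip marginal by $\xi$ and its total queueing time by $W=\int w\,d\xi$.

A state is *admissible* if no link discharges faster than its capacity:
$$
\int_{\{x:\,e\in r(x)\}} f(s_e(x))\,d\xi\le\mu_e\int_{\mathbb R}f
\qquad\text{for all links }e\text{ and Borel }f\ge0. \tag{2}
$$

It is a *point-queue state* if the cumulative arrivals $A_e$ at each bottleneck are absolutely continuous and a commuter reaching that bottleneck at time $\tau$ waits $\omega_e(\tau)$. Here $\omega_e$ is initially zero and satisfies
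$$
\mu_e\dot\omega_e=\dot A_e-\mu_e\ \text{ if }\omega_e>0,\qquad
\mu_e\dot\omega_e=(\dot A_e-\mu_e)^+\ \text{ if }\omega_e=0 .
$$
Every point-queue state is admissible. Admissibility alone also allows holding and overtaking.

A *dynamic user equilibrium* (DUE) is a point-queue state in which, given the functions $\omega_e$, no commuter can gain by changing route or departure time. No tolls are charged in a DUE.

### 3.3. Formulation of the two problems

The true system optimum is
$$
\text{[DSO]}\qquad Z^{\rm SO}=\inf\{\text{total cost of a point-queue state}\}.
$$
A state is *queue-free with capacity factor $\sigma$* if $w=0$ for all trips and (2) holds with $\sigma\mu_e$ in place of $\mu_e$. Optimizing over these states is the linear program
$$
\text{[DSO-LP]}\qquad Z^{\rm LP}(\sigma)=\inf\{\text{total cost of a queue-free state with capacity factor }\sigma\}.
$$
We always have $Z^{\rm SO}\le Z^{\rm LP}(1)$, and the theorem of Sakai et al. (2022a) gives equality in their setting. Any toll or permit scheme that eliminates all queues has social cost at least $Z^{\rm LP}(1)$, even if all revenue is refunded.

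Let $R(\sigma,D)$ be the least constant such that
$$
Z^{\rm LP}(\sigma)\le R(\sigma,D)\,Z^{\rm SO}
$$
in every instance with standard commuters whose routes have at most $D$ links. We set $R(\sigma,D)=\infty$ if there is no such constant.

## 4. Queues are worth a logarithmic factor of capacity

### 4.1. Main theorems

The first theorem identifies the capacity needed to remove queues without loss.

**Theorem 4.1 (Capacity theorem).**

(a) *Consider an admissible state on any network, with routes of at most $D$ links. Let $0<\varepsilon<1$ and*
$$
\sigma=\frac{2\ln(D/\varepsilon)}{1-\varepsilon}.
$$
*There is a queue-free state with capacity factor $\sigma$ in which every commuter uses the same route, departs no earlier and arrives no later. In particular, the factors $4\ln(2D)$ and $(2+o(1))\ln D$ suffice.*

(b) *For every $\Gamma\ge1$ there is $c_0>0$ with the following property. For all large $D$, some corridor with at most $D$ links of unit capacity and with standard commuters has a DUE of cost $Z^{\rm UE}>0$ such that*
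$$
Z^{\rm LP}(c_0\ln D)\ge \Gamma\, Z^{\rm UE}.
$$

Part (a) makes no reference to preferences. The new state is at least as good for anyone who prefers time at the origin or destination to time on the road. A standard commuter who used to wait $w$ gains at least $(\alpha-\beta)w$. Part (b) shows that a logarithmic factor is needed even to match the total cost of an unpriced equilibrium.

The second theorem treats a fixed capacity factor.

**Theorem 4.2 (Trade-off theorem).**

(a) *For each $\sigma>1$ there is a constant $C_\sigma$ such that the following holds for all $D\ge2$, with*
$$
K=C_\sigma\,D^{1/(\sigma-1)}(\ln D)^{2+1/(\sigma-1)}.
$$
*Every admissible state with routes of at most $D$ links and $W<\infty$ can be replaced by a queue-free state with capacity factor $\sigma$ and the same routes, such that the total absolute change in arrival times is at most $KW$. Consequently, if all routes have at most $D$ links, then $Z^{\rm LP}(\sigma)\le\max\{1,\kappa K\}\,Z^{\rm SO}$.*

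(b) *Let $a,b$ be positive integers and $1\le\sigma<1+a/b$. There is $c_1>0$ such that, for all large $D$, some acyclic network with standard commuters, each having a unique route of at most $D$ links, has a DUE with*
$$
Z^{\rm LP}(\sigma)\ge c_1D^{b/a}\,Z^{\rm UE}>0 .
$$
*For $b=1$ the network is a corridor.*

(c) *For every $\Gamma$, some corridor with standard commuters and routes of at most three links has a DUE with $Z^{\rm LP}(1)\ge\Gamma Z^{\rm UE}$ and $Z^{\rm UE}>0$.*

Since $Z^{\rm SO}\le Z^{\rm UE}$, letting $a/b$ decrease to $\sigma-1$ gives matching exponents.

**Corollary 1 (Exact exponent).** *For every $\sigma>1$,*
$$
R(\sigma,D)=D^{\frac1{\sigma-1}+o(1)}\qquad(D\to\infty).
$$
*Moreover, $R(1,D)=\infty$ for all $D\ge3$.*

Thus the worst-case loss is roughly quadratic in route length with 50% more capacity, linear with doubled capacity, and a square root with tripled capacity. Differences in preferred arrival times are not essential to this.

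**Corollary 2 (Homogeneous commuters).** *Corollary 1 remains true, with $D\ge4$ in its last assertion, if all commuters must also share one preferred arrival time.*

To see this, take an example from Theorem 4.2 and round its preferred times to a finite grid. This changes the cost of every state by a uniformly small amount. Choose $t^*$ later than all grid points. For each destination and grid point $t'$, attach a link of free-flow time $t^*-t'$ leading to a new destination, with capacity so large that it never binds. Send the corresponding commuters there, with preferred time $t^*$. The queue-free optimum is that of the rounded instance, and the old equilibrium trips extend to a point-queue state with the same delay costs. The bounds relative to $Z^{\rm SO}$ therefore persist. This corollary does rely on measuring cost net of free-flow time.

### 4.2. Proof of the upper bounds

Fix an admissible state. For a family $p=(p_e)$ of nonnegative functions of time, regarded as prices charged on leaving the links, write
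$$
\langle p\rangle=\sum_e\mu_e\int_{\mathbb R}p_e .
$$
We shift the arrival time of trip $x$ by $u$, at a penalty $g(x,u)$ and with a total budget $G$. Two choices are used:

- (I) $g(x,u)=0$ for $-w(x)\le u\le0$, $g(x,u)=\infty$ otherwise, and $G=0$.
- (II) $g(x,u)=|u|/K$ and $G=W<\infty$.

Define
$$
\varphi_p(x)=\min_u\Big\{g(x,u)+\sum_{e\in r(x)}p_e(\hat s_e(x)+u)\Big\}.
$$
A standard minimax argument (cf. Fan, 1953) reduces both upper bounds to an inequality about prices.

**Lemma 4.1.** *In case (I) or (II), suppose that*
$$
\int\varphi_p\,d\xi\le G+\sigma\langle p\rangle \tag{3}
$$
*for all continuous, compactly supported $p\ge0$. Then arrival times can be shifted, with total penalty at most $G$, so as to obtain a queue-free state with capacity factor $\sigma$ and the same routes.*

*Proof.* Consider the convex set of measures $\pi$ on pairs $(x,u)$ with first marginal $\xi$ and $\int g\,d\pi<\infty$. Put
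$$
F_p(\pi)=\int\Big(g(x,u)+\sum_{e\in r(x)}p_e(\hat s_e(x)+u)\Big)d\pi-G-\sigma\langle p\rangle .
$$
This is affine in $p$ and in $\pi$, and lower semicontinuous in $\pi$ under weak convergence. Choosing a minimizing $u$ measurably, (3) gives for each $p$ a measure $\pi$ with $F_p(\pi)\le0$.

Given $p^1,\dots,p^n$ and $\epsilon>0$, some $\pi$ has $F_{p^i}(\pi)<\epsilon$ for all $i$. Otherwise, we could separate the convex set of vectors $(F_{p^i}(\pi))_i$ from $(-\infty,\epsilon)^n$. This would give a convex combination $p$ of the $p^i$ with $F_p\ge\epsilon$ everywhere, a contradiction.

The set $\{F_0\le1\}$ is closed and tight, hence weakly compact. By the finite intersection property, a single $\pi$ satisfies $F_p(\pi)\le0$ for all $p$. Taking $p=0$ bounds the penalty. Multiplying $p$ by a constant tending to infinity gives the capacity constraints with factor $\sigma$. Finally, assign shifts to the commuters making trip $x$ according to the conditional law of $u$ given $x$. ∎

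To verify (3), we construct new prices which the original trip pays at its actual exit times $s_e$, and then apply (2).

**Proof of Theorem 4.1(a).** For a bounded open set $A\subset\mathbb R$, let
$$
M_A(s)=\sup_{I\ni s}\frac{|A\cap I|}{|I|},
$$
where $I$ ranges over bounded intervals of positive length. The one-dimensional Hardy–Littlewood inequality states that $|\{M_A>v\}|\le2|A|/v$. The constant is 2 because any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence, with $\zeta=\varepsilon/D$,
$$
\int(M_A-\zeta)^+=\int_\zeta^1|\{M_A>v\}|\,dv\le2\ln(1/\zeta)\,|A|. \tag{4}
$$
Truncating in this way is the classical device for adding weak-type estimates (Stein and Weiss, 1969).

Given $p$, define
$$
\tilde p_e(s)=\int_0^\infty\big(M_{\{p_e>y\}}(s)-\zeta\big)^+dy .
$$
By (4), $\langle\tilde p\rangle\le2\ln(D/\varepsilon)\langle p\rangle$.

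Use penalty (I), fix a trip, and write $\varphi=\varphi_p(x)$. For every $u\in[-w,0]$ we have $\sum_e p_e(\hat s_e+u)\ge\varphi$, and therefore
$$
\sum_{e\in r(x)}\min\{p_e(\hat s_e+u),\varphi\}\ge\varphi. \tag{5}
$$
By (1), the interval $I_e=[\hat s_e-w,\hat s_e]$ contains $s_e$. If $w>0$, it follows that
$$
\tilde p_e(s_e)\ge\int_0^\varphi\Big(\frac{|\{p_e>y\}\cap I_e|}{w}-\zeta\Big)dy
=\frac1w\int_{-w}^0\min\{p_e(\hat s_e+u),\varphi\}\,du-\zeta\varphi .
$$
If $w=0$, the same bound holds with the average replaced by the value at $u=0$, because $M_A\ge\mathbf 1_A$ for open $A$.

Summing over at most $D$ links and using (5) gives $\sum_e\tilde p_e(s_e)\ge(1-\varepsilon)\varphi$. By (2),
$$
(1-\varepsilon)\int\varphi_p\,d\xi\le\langle\tilde p\rangle\le2\ln(D/\varepsilon)\langle p\rangle ,
$$
which is (3). A queue-free trip with shift $u\in[-w,0]$ departs no earlier and arrives no later than the original trip. The two stated factors follow from $\varepsilon=1/2$ and $\varepsilon=1/\ln D$. ∎

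**Proof of Theorem 4.2(a).** Here we average prices only over a sparse geometric sequence of time scales, using the familiar device of a random offset. Put
$$
\varepsilon=\frac{\sigma-1}{6\sigma\ln(2D)},\qquad \rho=\sigma(1-3\varepsilon),\qquad
\Lambda=(D/\varepsilon)^{1/(\rho-1)},\qquad K=\Lambda/\varepsilon^2 .
$$
Then $\rho-1\ge(\sigma-1)/2$ and
$$
\frac1{\rho-1}\le\frac1{\sigma-1}+\frac{6\sigma\varepsilon}{(\sigma-1)^2}.
$$
Since $\varepsilon\ln(D/\varepsilon)$ is bounded, this $K$ is at most the value in the theorem for a suitable $C_\sigma$.

Given $p$ and an offset $v\in[0,1)$, define for $j\in\mathbb Z$
$$
y_j=\Lambda^{j+v},\qquad L_j=y_j/\varepsilon,\qquad
p_{e,j}=\big(\min\{p_e,y_j\}-\varepsilon y_{j-1}/D\big)^+ .
$$
Thus $p_{e,j}(s)$ is the measure of the set of levels $y<p_e(s)$ that lie in $[\varepsilon y_{j-1}/D,\,y_j)$. Averaged over $v$, the number of these intervals containing a given $y>0$ is $\log_\Lambda(\Lambda D/\varepsilon)=\rho$. We can therefore fix $v$ so that
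$$
\sum_e\mu_e\sum_j\int p_{e,j}\le\rho\langle p\rangle .
$$
The prices
$$
\tilde p_e(s)=\sum_j\frac1{2L_j}\int_{s-L_j}^{s+(1+\varepsilon)L_j}p_{e,j}
$$
then satisfy $\langle\tilde p\rangle\le(1+\varepsilon/2)\rho\langle p\rangle$.

Use penalty (II), and consider a trip with $\varphi=\varphi_p(x)>w$. Choose $j$ with $y_{j-1}<\varphi\le y_j$. For $|u|\le L_j$ we have $|u|/K\le\varepsilon y_{j-1}<\varepsilon\varphi$, so $\sum_ep_e(\hat s_e+u)\ge(1-\varepsilon)\varphi$. Consequently,
$$
\sum_{e\in r(x)}p_{e,j}(\hat s_e+u)\ge\min\Big\{\sum_{e\in r(x)}p_e(\hat s_e+u),\,y_j\Big\}-\varepsilon y_{j-1}\ge(1-2\varepsilon)\varphi .
$$
Since $w<\varepsilon L_j$, (1) gives
$$
[\hat s_e-L_j,\ \hat s_e+L_j]\subset[s_e-L_j,\ s_e+(1+\varepsilon)L_j].
$$
Averaging over $|u|\le L_j$ yields $\sum_e\tilde p_e(s_e)\ge(1-2\varepsilon)\varphi$.

The trips with $\varphi\le w$ contribute at most $W$ to $\int\varphi_p\,d\xi$. By (2),
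$$
\int\varphi_p\,d\xi\le W+\frac{(1+\varepsilon/2)(1-3\varepsilon)}{1-2\varepsilon}\,\sigma\langle p\rangle\le W+\sigma\langle p\rangle .
$$
Lemma 4.1 now gives the required state.

Let $Z$ be the original total cost and $\underline\alpha=\min_k\alpha_k$. The new cost is at most $Z-\underline\alpha W+\kappa K\underline\alpha W$. Since $\underline\alpha W\le Z$, this is at most $\max\{1,\kappa K\}Z$. ∎

### 4.3. Proof of the lower bounds

Throughout this subsection, commuters are standard, every commuter has a unique route, and all free-flow times are zero.

The three examples share one mechanism. A queue of constant length delays a stream by a fixed time, much like a signal offset. This lets the stream fit into the gaps of other traffic both before and after the queue.

#### 4.3.1. Certificates and equilibria

We bound [DSO-LP] by weak duality. Let $p\ge0$ be integrable prices. Call a number $\phi$ a *floor* for a commuter if, on every queue-free trip, that commuter's schedule delay cost plus prices paid is at least $\phi$. Zero is always a floor. Total payments in a queue-free state are at most $\sigma\langle p\rangle$. Hence, if $\Phi$ is the integral of the floors over all commuters,
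$$
Z^{\rm LP}(\sigma)\ge\Phi-\sigma\langle p\rangle . \tag{6}
$$

Equilibria are identified by the following criterion.

**Lemma 4.2.** *Consider a point-queue state in which every commuter arrives at the preferred time and waits at no more than $r$ links. If every $\omega_e$ is $\theta$-Lipschitz and $(1+\theta)^r-1\le\nu/(\alpha+\nu)$, the state is a DUE.*

*Proof.* Fix a commuter who departs at $\tau_0$. Let $E$ be the composition, in route order, of the maps $\tau\mapsto\tau+\omega_e(\tau)$ over the links at which this commuter waits. The maps of all links are nondecreasing and at least the identity. A departure at $\tau$ therefore arrives no earlier than $E(\tau)$, and $E(\tau_0)=t^*$.

The function $E(\tau)-\tau$ is Lipschitz with constant $\theta'=\nu/(\alpha+\nu)$. Since $\beta<\alpha$, the cost for a fixed departure time increases with the arrival time. So departing at $\tau$ costs at least
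$$
\alpha(E(\tau)-\tau)+\nu|E(\tau)-t^*|
\ge\alpha(t^*-\tau_0)+\big(\nu(1-\theta')-\alpha\theta'\big)|\tau-\tau_0|
=\alpha(t^*-\tau_0).
$$
The last expression is the commuter's current cost. ∎

Two of the examples are specified by a *timetable*, which consists of:

- an offset $\Delta(v)$ for each node $v$, with $\delta_e:=\Delta(\operatorname{head}e)-\Delta(\operatorname{tail}e)\ge0$ for each link;
- a population in which each commuter has a *clock time* $t\in[0,T)$ and the preferred arrival time $t+\Delta(\text{destination})$.

We require the clock times of the users of each link $e$ to have density at most $\mu_e$. We also require each link with $\delta_e>0$ to be the only route between its ends. Below, $O(1)$ denotes a quantity bounded independently of $T$.

**Lemma 4.3.** *One-link commuters can be added to a timetable so that the resulting instance has a DUE of cost $\alpha T\sum_e\mu_e\delta_e+O(1)$.*

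*Proof.* Let a commuter with clock time $t$ enter link $e$ at time $t+\Delta(\operatorname{tail}e)$. Take $\theta>0$ small enough for Lemma 4.2. On each link with $\delta_e>0$, add one-link commuters so that the inflow, as a function of clock time, is
$$
(1+\theta)\mu_e\ \text{ on }[-\delta_e/\theta,0),\qquad \mu_e\ \text{ on }[0,T),\qquad (1-\theta)\mu_e\ \text{ on }[T,T+\delta_e/\theta).
$$
The delay rises with slope $\theta$, equals $\delta_e$ on $[0,T)$, and falls to zero with slope $-\theta$. Links with $\delta_e=0$ have no queue. The prescribed entry times are thus consistent with the point-queue model, and the original commuters arrive on time. Give each added commuter a preferred time equal to the actual arrival time, and apply Lemma 4.2. ∎

For a timetable, we specify prices in the form $p_e(s)=f_e(s-\Delta(\operatorname{head}e))$. A commuter with clock time $t$ who makes a queue-free trip arriving at $t^*+u$ then pays
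$$
\sum_{e\text{ on the route}}f_e(t+u+\lambda_e),\qquad\text{where }\lambda_e=\sum_{e'\text{ after }e}\delta_{e'} . \tag{7}
$$

#### 4.3.2. Proof of Theorem 4.2(c)

Take a corridor of unit-capacity links numbered $-n,\dots,n$ in order. Link $0$ has $\delta_0=1$, and all other links have $\delta_e=0$. Call $[k,k+1)$ an even or odd slot according to the parity of $k$, and let $T$ be an even integer. The following groups travel at unit rate.

- A central group uses links $-1,0,1$, with clock times in the even slots.
- For $1\le i\le n$, one group uses links $i,i+1$ and another uses links $-i-1,-i$, with clock times in the slots of the parity of $i$. The links $\pm(n+1)$ are omitted.

Every link other than $0$ is exactly saturated in clock time. By Lemma 4.3, $Z^{\rm UE}=\alpha T+O(1)$.

Let $\psi(t)$ equal $\nu\operatorname{dist}(t,\mathbb Z)$ on odd slots and $-\nu\operatorname{dist}(t,\mathbb Z)$ on even slots. It is $\nu$-Lipschitz, and $\psi(t+1)=-\psi(t)$. Set $f_0=0$. For $1\le i\le n$, set
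$$
f_{\pm i}(t)=n\nu+(-1)^{i-1}(n+1-i)\psi(t)\ge0
$$
on $[-2n-2,\,T+2n+2)$, and $f_{\pm i}=0$ elsewhere.

Suppose $|u|\le2n+1$. By (7), a central commuter pays exactly $2n\nu$. A commuter of index $i$ pays $n\nu$ per link plus $(-1)^{i-1}\psi(t+u)$. These payments are $\nu$-Lipschitz in $u$. For $|u|>2n+1$, the schedule delay cost alone exceeds the payment at $u=0$. Hence the payment at $u=0$ is a floor.

In the slots used by index $i$, the term $(-1)^{i-1}\psi$ has mean $\nu/4$. Each of the $2n$ noncentral groups has mass $T/2$. Therefore
$$
\Phi=2n^2\nu T+n\nu T/4,\qquad \langle p\rangle=2n^2\nu T+O(1).
$$
By (6), $\liminf_{T\to\infty}Z^{\rm LP}(1)/Z^{\rm UE}\ge n\nu/(4\alpha)$, and $n$ is arbitrary. ∎

#### 4.3.3. Proof of Theorem 4.1(b)

Let $q$ be a multiple of 8 with
$$
q\ge\max\{8(\alpha+\nu)/\nu,\ 32\alpha\Gamma/\nu\},
$$
and put $h=\nu/4$. For each $k\ge0$ we construct a unit-capacity corridor $\mathcal C_k$ with at most $(2q+1)^k$ links, together with a population, a point-queue state and prices. With $L=q^k$, they satisfy:

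1. All traffic and queues lie in $[0,L)$. Everyone arrives on time and waits at no more than one link. Every $\omega_e$ is $(8/q)$-Lipschitz.
2. The total queueing time is at most $kL^2/q$.
3. $\sum_ep_e=hL\,\mathbf 1_{[0,L)}$.
4. There are floors with $\Phi=khL^2/4$.

The corridor $\mathcal C_0$ is a single empty link with price $h\mathbf 1_{[0,1)}$.

To obtain $\mathcal C_{k+1}$, place in series $q$ upstream copies of $\mathcal C_k$, one middle link, and $q$ downstream copies. Put $L'=qL$, and divide $[0,L')$ into slots $[sL,(s+1)L)$ for $0\le s<q$. On each upstream copy, repeat the population, state and prices of $\mathcal C_k$, translated in time, in every even slot. On each downstream copy, do so in every odd slot. This makes $q^2$ repetitions. The middle link is unpriced. Exactly $q$ repetitions occupy each slot, which gives property 3.

Next add *through commuters*, who traverse the whole corridor. For each even $s$ with $q/4\le s<3q/4$, they depart at unit rate during slot $s-1$. Their total mass is $L'/4$. They find the upstream copies empty, and reach the middle link during $[L'/8,7L'/8)$.

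Add one-link commuters on the middle link so that its inflow is
$$
1+8/q\ \text{ on }[0,L'/8),\qquad 1\ \text{ on }[L'/8,7L'/8),\qquad 1-8/q\ \text{ on }[7L'/8,L').
$$
Its delay equals $L$ on the second interval and returns to zero at $L'$. The through commuters therefore leave it in the even slots $s$, and find the downstream copies empty too. Let every new commuter's preferred time be the actual arrival time. Property 1 follows.

The middle link serves mass $L'$ with delay at most $L$. The total queueing time is thus at most
$$
q^2\cdot kL^2/q+L'L=(k+1)L'^2/q,
$$
which is property 2.

The preferred time of a through commuter lies in $[L'/4,3L'/4)$. On a queue-free trip, such a commuter either arrives in $[0,L')$ and pays $hL'$, or incurs a schedule delay cost of at least $\nu L'/4=hL'$. So $hL'$ is a floor. The old floors remain valid because all added prices are nonnegative. Their total is
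$$
\Phi=q^2\cdot khL^2/4+hL'^2/4=(k+1)hL'^2/4,
$$
which is property 4.

By Lemma 4.2, the state on $\mathcal C_k$ is a DUE with $Z^{\rm UE}\le\alpha kL^2/q$. Since $\langle p\rangle=hL^2$, (6) gives
$$
Z^{\rm LP}(k/8)\ge\nu kL^2/32\ge\Gamma Z^{\rm UE}.
$$
Taking $k=\lfloor\ln D/\ln(2q+1)\rfloor$ completes the proof. ∎

#### 4.3.4. Proof of Theorem 4.2(b)

We build $b$ layers of links and $a+b$ families of commuters. Each layer contributes about the same amount $V$ to $\langle p\rangle$, and each family contributes almost $V$ or more to $\Phi$. The bound (6) is then positive whenever $\sigma<(a+b)/b$.

**Parameters.** Fix an integer $m\ge2$ so large that
$$
\epsilon_0:=(a+b)(1-1/m)-\sigma b(1+2/m)^a>0 .
$$
Let $B$ be a positive multiple of $m^3$. Put
$$
\ell=B^a,\qquad n=m^2\ell,\qquad P_j=B^{bj},\qquad \delta_i=B^{ai-b},\qquad j(i)=\lfloor ai/b\rfloor .
$$
Then $j(0)=0$ and $j(b)=a$, while $j(i)\le a-1$ for $i<b$. Also,
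$$
\delta_{i+1}=\ell\delta_i,\qquad P_{j(i)-1}\le\delta_i\le P_{j(i)}/B. \tag{8}
$$
All $P_j$ and $\delta_i$ are powers of $B$, so of any two the larger is an integer multiple of the smaller. Let $T$ be a multiple of $P_a$.

**Network.** For $0\le i<b$, layer $i$ has a link $(i,z)$ of capacity $\ell^{-i}$ for each
$$
z=(z_0,\dots,z_{b-1})\in\{0,\dots,n-1\}^b .
$$
The links of layer $i$ that agree in all coordinates except $z_i$ form a corridor, in increasing order of $z_i$. All these corridors are node-disjoint. Write $\bar z_i=\lfloor z_i/\ell\rfloor$. The $\ell$ consecutive links of a layer-$i$ corridor that have the same $\bar z_i$ form a *block*.

For each $(i,z)$ with $i\ge1$, add a connector of capacity $\ell^{-i}$ from the upstream end of the block containing $(i-1,z)$ to the tail of $(i,z)$. The network is acyclic. Two corridors in consecutive layers share at most one index $z$, so at most one connector joins them. Hence any route within one layer, or between consecutive layers, is the only route between its ends.

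Give the tail of $(i,z)$ the offset
$$
\Delta=\sum_{l<i}\ell\,\delta_l\,\bar z_l+\sum_{l\ge i}\delta_l\,z_l ,
$$
and use the same formula with $z_i=n$ for the last node of a corridor. Then $\delta_e=\delta_i$ on layer $i$, and $\delta_e=0$ on every connector.

**Digits and phases.** For $0\le k<a$, the $k$th *digit* of a time $t$ is $\lfloor mt/P_k\rfloor\bmod m$. The $k$th *phase* of an index $z$ is
$$
\chi_k(z)=\sum_{1\le i<b,\ j(i)=k}\bar z_{i-1}\pmod m .
$$
Phases are constant on blocks. Along a corridor of layer $i-1$, with $1\le i<b$, passing to the next block increases $\chi_{j(i)}$ by one and changes no other phase.

Let $S_j(z)$ be the set of times whose $k$th digit equals $\chi_k(z)$ for all $j\le k<a$. Then
$$
S_0(z)\subset S_1(z)\subset\dots\subset S_a(z)=\mathbb R,
$$
and $S_j(z)$ occupies a fraction $m^{j-a}$ of $[0,T)$.

**Timetable.** There are two kinds of groups, with clock times restricted to $[0,T)$.

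- *Express groups of level $j$*, for $0\le j<a$. Let $i$ be the unique layer with $j(i)\le j<j(i+1)$, and put $N_j=P_j/\delta_i$. By (8), $N_j$ is an integer dividing $\ell$. Cut each block of layer $i$ into segments of $N_j$ links. Each segment is the route of one group, which travels at rate $\ell^{-i}$ at the clock times $S_{j+1}(z)\setminus S_j(z)$. Here $z$ is any index in the segment.
- *Terminal groups of layer $i$*, for $0\le i<b$. The group of link $(i,z)$ travels at rate $\ell^{-i}$ at the clock times $S_{j(i)}(z)$. For $i=0$ its route is that link alone. For $i\ge1$ the group exists only if $\bar z_{i-1}\ge m-1$. Its route then consists of the $m-1$ blocks preceding the block of $(i-1,z)$, the connector, and the link $(i,z)$.

All routes have at most $m\ell$ links.

We check the capacity of link $(i,z)$. Its own terminal group and its express groups use disjoint subsets of $S_{j(i+1)}(z)$, each at rate $\ell^{-i}$. If $i\le b-2$, the link also carries the terminal groups of the links $(i+1,z')$ for which $(i,z')$ lies in one of the next $m-1$ blocks. Each such block accounts for at most $\ell$ groups of rate $\ell^{-i-1}$, traveling during $S_{j(i+1)}(z')$. The phase $\chi_{j(i+1)}$ is different on each of these blocks and on the block of $z$, so the corresponding time sets are disjoint. The total rate is therefore at most $\ell^{-i}$. Each connector carries at most one group, at a rate equal to its capacity.

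Since $\ell^{-i}\delta_i=B^{-b}$, Lemma 4.3 gives a DUE with
$$
Z^{\rm UE}=\alpha\,b\,n^bB^{-b}\,T+O(1). \tag{9}
$$

**Prices.** For a digit value $c\in\{0,\dots,m-1\}$, define
$$
U_k(c)=P_k\Big(\mathbb Z+\Big[\frac cm-\frac1{m^2},\ \frac{c+1}m+\frac1{m^2}\Big)\Big).
$$
This set has density $\eta=(m+2)/m^2$, and $1/m\le\eta\le1$. It has the following *margin property*: if $t$ has $k$th digit $c$ and $|t'-t|\le P_k/m^2$, then $t'\in U_k(c)$.

Put $h=\nu/(2m^2)$ and $h_i=h\,\ell^i\eta^{j(i)}$. Connectors are unpriced. On $[-P_a,T+P_a)$ let
$$
f_{(i,z)}(t)=h_i\prod_{k=j(i)}^{a-1}\mathbf 1_{U_k(\chi_k(z))}(t),
$$
and let $f_{(i,z)}=0$ elsewhere.

We need an averaging identity. Let $j(i)-1\le j<a$, and let $N\delta_i$ be a multiple of $P_j$. Then, for all $t$ and all digit values $c_k$,
$$
\sum_{r=0}^{N-1}\ \prod_{k=j(i)}^{j}\mathbf 1_{U_k(c_k)}(t+r\delta_i)=N\eta^{\,j+1-j(i)}. \tag{10}
$$
For an empty product this is trivial. Otherwise, the $k$th factor is constant on the cells of the grid of mesh $P_k/m^2$, and each cell contains a whole number of periods of the earlier factors. The product therefore has period $P_j$ and mean $\eta^{j+1-j(i)}$. By (8), it is constant on the cells of the grid of mesh $\delta_i$. This proves (10).

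The same calculation shows that capacity times mean price equals $h\eta^a$ on every link $(i,z)$. With $V=Tn^bhm^{-a}$, we obtain
$$
\langle p\rangle=b\,(1+2/m)^a\,V+O(1). \tag{11}
$$
In the payments computed below, $|u|+\lambda_e\le P_a$, so the truncation of the prices plays no role.

**Floors for express groups.** Consider a commuter of level $j$ in layer $i$, with clock time $t\in S_{j+1}(z)$. The lags $\lambda_e$ in (7) are $0,\delta_i,\dots,(N_j-1)\delta_i$. They are all less than $P_j\le P_{j+1}/(2m^2)$.

If $|u|\le P_{j+1}/(2m^2)$, the margin property makes every factor with $k>j$ equal to one. By (10), the commuter pays
$$
\phi=N_jh_i\eta^{\,j+1-j(i)}=N_jh\ell^i\eta^{\,j+1}=hP_{j+1}\eta^{\,j+1}.
$$
For larger $|u|$, the schedule delay cost is at least $hP_{j+1}\ge\phi$. So $\phi$ is a floor.

Level $j$ has $n^b/N_j$ groups, each of mass $T\ell^{-i}m^{j+1-a}(1-1/m)$. Since $\eta\ge1/m$, each of the $a$ levels contributes at least $(1-1/m)V$ to $\Phi$.

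**Floors for terminal groups.** We claim that $h_i$ is a floor for the terminal group of $(i,z)$.

For $i=0$, a commuter with $|u|\le1/m^2$ pays $h_0=h$ by the margin property. A larger shift costs more than $h$ in schedule delay.

For $i\ge1$, write $J=j(i)$. If $|u|>P_{J+1}/(2m^2)$, the schedule delay cost exceeds $hP_{J+1}\ge h\ell^i\ge h_i$. Suppose instead that $|u|\le P_{J+1}/(2m^2)$. By (8), every lag on the route is at most
$$
\delta_i+(m-1)\ell\delta_{i-1}=m\delta_i\le P_J/m^2 .
$$
All priced links of the route share the phases $\chi_k(z)$ for $k>J$. Since $t\in S_J(z)$, the factors with $k>J$ all equal one. Let $c$ be the $J$th digit of $t+u$. There are two cases.

*Case (i): $c=\chi_J(z)$.* The last link, whose lag is zero, charges $h_i$.

*Case (ii): $c\ne\chi_J(z)$.* One of the $m-1$ blocks on the route has $J$th phase $c$. By the margin property, the factor with $k=J$ equals one on all $\ell$ links of that block. Their lags form a progression with step $\delta_{i-1}$, and $\ell\delta_{i-1}=\delta_i$ is a multiple of $P_{J-1}$. By (10), applied to layer $i-1$ with $j=J-1$, the block charges
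$$
\ell\,h_{i-1}\,\eta^{\,J-j(i-1)}=h_i .
$$

This proves the claim. Layer $i$ has at least $(1-1/m)n^b$ terminal groups, each of mass $T\ell^{-i}m^{j(i)-a}$. So each of the $b$ layers contributes at least $(1-1/m)V$ to $\Phi$.

**Conclusion.** We have $\Phi\ge(a+b)(1-1/m)V$. By (6) and (11),
$$
Z^{\rm LP}(\sigma)\ge\epsilon_0V-O(1).
$$
Comparing this with (9), for large $T$ we get
$$
\frac{Z^{\rm LP}(\sigma)}{Z^{\rm UE}}\ge\frac{\epsilon_0\,h}{2\alpha\,b\,m^a}\,B^b ,
$$
where the coefficient does not depend on $B$. Given a large $D$, let $B$ be the largest multiple of $m^3$ with $mB^a\le D$. Then all routes have at most $D$ links, and $B\ge\frac12(D/m)^{1/a}$. The ratio is therefore at least $c_1D^{b/a}$. ∎

## 5. Concluding remarks

This study measured the cost of requiring a traffic state to be free of queues. With many origins and destinations, [DSO-LP] is not a constant-factor approximation of [DSO], even for homogeneous commuters. With distributed preferred arrival times, every policy that eliminates all queues can be arbitrarily worse than a no-toll equilibrium. A capacity factor $\sigma>1$ limits the loss to $D^{1/(\sigma-1)+o(1)}$, and a factor of order $\log D$ removes it for every commuter. Neither the exponent nor the logarithmic order can be improved.

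The lower bounds are worst-case statements based on finely interleaved demand, so they do not estimate the loss on an actual road network. Each example exhibits one equilibrium, and we do not claim that it is unique. The statements about $Z^{\rm SO}$ are unaffected by this. The best constant in Theorem 4.1(a) and the exact exponent for corridors remain open.
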